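\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{Achieving consensus without proximal smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

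\begin{document}
\maketitle

\begin{abstract}
We determine how much regularity a nonconvex constraint set needs for projected consensus to behave as it does in Euclidean space. The answer is given by a modulus $\omega(s)$ that measures the nonconvexity of a compact set at scale $s$. Proximal smoothness, the standard hypothesis, gives $\omega(s)=O(s)$. We prove that the much weaker condition $\int_0^1\omega(s)^2s^{-2}\,ds<\infty$ already gives linear convergence on every connected network, with a unit step size and one communication round per iteration. The rate is asymptotically the Euclidean one, and the neighborhood of convergence depends only on $\omega$. The set need not be a manifold, and its projection need not be single-valued. The condition is sharp. For every modulus that violates it, we construct a surface of that regularity on which consensus fails from open sets of arbitrarily tight initial states. In particular, all compact $C^{1,\alpha}$ submanifolds have a network-independent neighborhood of convergence if and only if $\alpha>1/2$. The proof uses a new Lyapunov function, a penalized geodesic energy that is strongly convex and does not increase under projection. For well-connected networks, we show that positive $\mu$-reach is necessary and sufficient for uniform linear convergence, and we find the exact radius of convergence.
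\end{abstract}

\section{Introduction}
In decentralized optimization, $N$ agents hold copies of a variable and reconcile them by exchanges with their neighbors in a graph. When the variable is confined to a nonempty compact set $\M\subset\R^n$, this task is modeled by
\begin{equation}\label{prob}
\min_{\bx}\ \varphi^t(\bx):=\frac14\sum_{i=1}^N\sum_{j=1}^N W^t_{ij}\|x_i-x_j\|^2
\qquad\text{s.t.}\quad x_1,\dots,x_N\in\M.
\end{equation}
Here $W$ is a mixing matrix, and the power $t$ counts the communication rounds in one iteration. For symmetric $W$, projected gradient descent with a unit step size reads
\begin{equation}\label{pgd}
x_{i,k+1}\in P_\M\Big(\sum_{j=1}^N W^t_{ij}x_{j,k}\Big),\qquad i=1,\dots,N,
\end{equation}
where $P_\M(y)$ is the set of points of $\M$ nearest to $y$. This update and its Riemannian variant are the averaging steps in decentralized methods for principal component analysis and matrix completion \cite{DH,HD}.

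If $\M$ is convex, then \eqref{pgd} converges linearly with $t=1$ on every connected network. For nonconvex $\M$, the standard analysis rests on proximal smoothness \cite{CSW}, which makes $P_\M$ single-valued and Lipschitz near $\M$. The Lipschitz constant exceeds one, and the excess is offset by more communication or by a neighborhood that shrinks as the network grows. Hu, Zhang, and Deng \cite{HZD} develop this approach for smooth submanifolds and propose carrying it to general proximally smooth sets. Their work raises a more basic question: \emph{which property of $\M$ does consensus actually need?}

\subsection{Literature review}
The convex case is treated in \cite{NOP}. On the Stiefel manifold, Chen et al.\ \cite{CGHS} prove locally linear convergence of Riemannian gradient descent when $t$ is of order $\log N/(1-\sigma_2)$, where $\sigma_2$ is the second largest singular value of $W$. With $t$ of the same order, Deng and Hu \cite{DH} treat \eqref{pgd} on smooth compact submanifolds, and \cite{HZD} treats Riemannian gradient descent with a unit step size and any retraction. Hu and Deng \cite{HD} later reached $t=1$. Their neighborhood has radius $O(1-\sigma_2)$ in the norm of the whole configuration, which is $O((1-\sigma_2)/\sqrt N)$ per agent. Intrinsic methods use curvature bounds \cite{TAV}. Further results exploit special geometries, such as Stiefel manifolds, spheres, and star boundaries \cite{MB,TS,ST}. Alternating and averaged projections have been analyzed on much less regular sets \cite{LLM,DIL}, but that theory concerns one fixed feasibility problem and does not address uniformity over networks.

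Several of our tools have predecessors. Our modulus is a variance-based relative of Michael's paraconvexity \cite{Mic} and of the convexity defect of Attali, Lieutier, and Salinas \cite{ALS}, who relate that defect to the $\mu$-reach of \cite{CCL}. For the $\mu$-reach of $C^{1,\alpha}$ submanifolds, see \cite{BFT}. The use of convex functions to control repeated averaging is classical for harmonic maps and manifold-valued martingales \cite{Ken}. Our counterexample combines Nash's spirals \cite{Nash} with the trapping of long cycles, which Markdahl \cite{Mar} used for consensus flows. The exponent $1/2$ is also critical in a different problem, the compatibility of Levi-Civita connections under $C^{1,\alpha}$ isometric immersions \cite{DI}. To our knowledge, the Lyapunov function below and the resulting threshold for consensus are new.

\subsection{Contribution}
Let $\omega(s)\in[0,1]$ be the least constant such that every probability distribution on $\M$ with standard deviation $s'\le s$ has its mean within distance $\omega(s)s'$ of $\M$. This one function governs all our results, which Table~\ref{tab} compares with earlier work.
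\begin{itemize}
\item Suppose that
\begin{equation}\label{dini}
\int_0^1\frac{\omega(s)^2}{s^2}\,ds<\infty.
\end{equation}
Theorem~\ref{thm:main} shows that \eqref{pgd} with $t=1$ converges linearly whenever the agents start in a ball whose radius depends only on $\omega$. It needs $O(\log(1/\eta)/(1-\sigma_2))$ iterations to reduce the error by a factor $\eta$, as in the Euclidean case. The theorem covers all compact proximally smooth sets, which settles the extension proposed in \cite{HZD}. It also covers $C^{1,\alpha}$ submanifolds and regular $C^{1,\alpha}$ constraint systems for $\alpha>1/2$. On smooth submanifolds it applies to Riemannian gradient descent as well.

\item Condition \eqref{dini} cannot be weakened, even for surfaces in $\R^4$. For any modulus with a divergent integral, Theorem~\ref{thm:sharp} gives a surface on which neither a tight initialization nor a fixed number of communication rounds ensures consensus on all networks. Corollary~\ref{cor:iff} states the resulting equivalence.

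\item If $t$ may grow like $1/(1-\sigma_2)$, the exact condition becomes $\omega(0+)<1$, which is equivalent to positive $\mu$-reach for some $\mu>0$. Theorem~\ref{thm:multi} determines the radius of uniform linear convergence in this regime for every compact set.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Conditions for linear convergence of consensus. Factors that depend only on $\M$ are omitted.}\label{tab}
\vspace{1mm}
\begin{tabular}{|l|l|c|c|}\hline
 & Constraint set & Rounds $t$ & Radius per agent\\\hline
Nedi\'c et al.\ \cite{NOP} & convex & $1$ & $\infty$\\\hline
Chen et al.\ \cite{CGHS} & Stiefel manifold & $\log N/(1-\sigma_2)$ & $1$\\\hline
Hu, Zhang, Deng \cite{HZD} & smooth submanifold & $\log N/(1-\sigma_2)$ & $1/\sqrt N$\\\hline
Hu, Deng \cite{HD} & smooth submanifold & $1$ & $(1-\sigma_2)/\sqrt N$\\\hline
\textbf{Theorem \ref{thm:main}} & compact, with \eqref{dini} & $1$ & $1$\\\hline
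\textbf{Theorem \ref{thm:multi}} & compact, $\omega(0+)<1$ & $1/(1-\sigma_2)$ & $1$\\\hline
\end{tabular}
\end{table}

\subsection{Notation}
We write $K=\conv\M$, $d(y)=\dist(y,\M)$, and $J=\frac1N\mathbf 1\mathbf 1^\top$. For $\bx=(x_1,\dots,x_N)$, let $\|\bx\|^2=\sum_i\|x_i\|^2$ and $\|\bx\|_{F,\infty}=\max_i\|x_i\|$. The Euclidean mean is $\hat x=\frac1N\sum_ix_i$, and $\bar x$ is any point of $P_\M(\hat x)$. The configurations $\hat\bx$ and $\bar\bx$ consist of $N$ copies of these points, and $\sd(\bx)=\|\bx-\hat\bx\|/\sqrt N$. Thus $\|\bx-\bar\bx\|$ is the distance from $\bx$ to the consensus set in $\M^N$. All statements about \eqref{pgd} hold for every choice of nearest points. A \emph{modulus} is a continuous, concave, nondecreasing function $\theta$ on $[0,\infty)$ that vanishes only at $0$. A map is $C^{1,\theta}$ if its derivative has modulus of continuity $O(\theta)$.

\section{Preliminary}
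\subsection{The modulus of nonconvexity}
For $y\in K$, let $V(y)$ be the least variance of a distribution on $\M$ with mean $y$:
\begin{equation}\label{V}
V(y):=\min\Big\{\sum_j\lambda_j\|m_j-y\|^2:\ m_j\in\M,\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jm_j=y\Big\},
\end{equation}
where the sums are finite. The graph of $V+\|\cdot\|^2$ is the lower boundary of the compact convex set $\conv\{(m,\|m\|^2):m\in\M\}$. Hence the minimum is attained, and $V$ is bounded and lower semicontinuous. It vanishes exactly on $\M$. Moreover, for every $x\in\R^n$, the function
\begin{equation}\label{Q}
Q_x(y):=V(y)+\|y-x\|^2=\min\sum_j\lambda_j\|m_j-x\|^2
\end{equation}
is convex on $K$. The minimum here is over the same representations as in \eqref{V}. It follows that $d(x)^2\le Q_x(y)$, and in particular $d(y)^2\le V(y)$. For a convex combination $y=\sum_j\lambda_jy_j$ of points of $K$, the convexity of $Q_y$ gives
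\begin{equation}\label{semi}
V(y)\le\sum_j\lambda_jV(y_j)+\sum_j\lambda_j\|y_j-y\|^2.
\end{equation}

\begin{definition}
The \emph{modulus of nonconvexity} of $\M$ is the nondecreasing function
\[
\omega(s):=\sup\big\{d(y)/\sqrt{V(y)}:\ y\in K,\ 0<V(y)\le s^2\big\}\in[0,1],
\]
with $\sup\emptyset=0$. We also set $\I(R):=R\int_0^R\omega(s)^2s^{-2}\,ds$.
\end{definition}

No continuity or concavity of $\omega$ is assumed. Monotonicity gives $\omega(R/2)^2\le\I(R)$, and \eqref{dini} implies $\I(R)\to0$ as $R\to0$. For $\bx\in\M^N$ we have $V(\hat x)\le\sd(\bx)^2$, so
\begin{equation}\label{means}
\|\bx-\bar\bx\|^2-\|\bx-\hat\bx\|^2=Nd(\hat x)^2\le\omega(\sd(\bx))^2\,\|\bx-\hat\bx\|^2.
\end{equation}

\subsection{Normal inequalities}
In examples, $\omega$ is bounded through a weak form of the normal inequality of proximally smooth sets.

\begin{lemma}\label{lem:normal}
Let $\theta$ be a modulus, and suppose that
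\begin{equation}\label{normal}
\ip{y-x}{m-x}\le\|y-x\|\,\|m-x\|\,\theta(\|m-x\|)
\end{equation}
for all $y\in\R^n$, $x\in P_\M(y)$, and $m\in\M$. Then $\omega\le4\theta$.
\end{lemma}
\begin{proof}
Let $0<V(y)\le s^2$ and $x\in P_\M(y)$. Take an optimal representation in \eqref{V} and put $r_j=\|m_j-x\|$. Then $\sum_j\lambda_jr_j^2=V(y)+d(y)^2\le2V(y)$. Concavity gives $\theta(r)\le(1+r/s)\theta(s)$. Averaging \eqref{normal} and dividing by $d(y)$, we get
\[
d(y)\le\sum_j\lambda_jr_j\theta(r_j)\le\theta(s)\big(\sqrt{2V(y)}+2V(y)/s\big)\le4\theta(s)\sqrt{V(y)}.\qedhere
\]
\end{proof}

An $r$-proximally smooth set satisfies \eqref{normal} with $\theta(s)=s/(2r)$ \cite{CSW}. A compact $C^{1,\theta}$ submanifold satisfies it with a multiple of $\theta$, by Taylor's formula. So does a compact set $\{x:G(x)\in\mathcal C\}$, where $\mathcal C$ is closed and convex, $G$ is $C^{1,\theta}$, and Robinson's constraint qualification holds at all feasible points. Indeed, in that case $y-x=DG(x)^\top\lambda$ for a normal $\lambda$ to $\mathcal C$ at $G(x)$ with $\|\lambda\|=O(\|y-x\|)$, and $\ip{\lambda}{G(m)-G(x)}\le0$.

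For $\theta(s)=s^\alpha$, all these sets satisfy \eqref{dini} once $\alpha>1/2$. They need not be proximally smooth. For instance, if $\alpha<1$, the graph of $|s|^{1+\alpha}$ has a multivalued projection at points arbitrarily close to the origin.

\subsection{Euclidean consensus}
We make the following standing assumption, which does not require symmetry.

\begin{assumption}\label{ass}
The matrix $W$ is nonnegative and doubly stochastic, and $\sigma_2:=\|W-J\|_2<1$.
\end{assumption}

For a configuration $\bx$, define the local means $y_i=\sum_jW_{ij}x_j$ and the local variances $e_i=\sum_jW_{ij}\|x_j-y_i\|^2$. For every $c\in\R^n$,
\begin{equation}\label{euc}
\|y_i-c\|^2=\sum_jW_{ij}\|x_j-c\|^2-e_i.
\end{equation}
Summing over $i$ with $c=\hat x$ gives
\begin{equation}\label{gap}
\sum_ie_i=\|\bx-\hat\bx\|^2-\|\by-\hat\bx\|^2\ge(1-\sigma_2^2)\|\bx-\hat\bx\|^2.
\end{equation}
If $\M$ is convex and $c\in\M$, then projection does not increase $\|\cdot-c\|^2$, and linear convergence follows. Our plan is to find a substitute for $\|\cdot-c\|^2$ that keeps this property on nonconvex sets.

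\section{Locally linear convergence of single-step consensus by a penalized action}
Throughout this section, $A=50$, and $\eps,\rho>0$ are fixed with
\begin{equation}\label{small}
\eps\le1/2000,\qquad\I(100\rho)\le10^{-8}\eps.
\end{equation}

\subsection{The penalized action}
On a smooth manifold, one could replace $\|\cdot-c\|^2$ by the squared geodesic distance. The usual proof of its convexity needs a curvature bound, which is unavailable here. We therefore let paths leave $\M$, and we charge them by $V$ times a weight. The weight must be small in total to keep the problem convex. It must also be large near the start of the path to hold the path close to $\M$. Condition \eqref{dini} makes these two requirements compatible.

\begin{lemma}\label{lem:w}
There is a nonincreasing function $w:(0,1]\to(0,\infty)$ such that $s^{3/2}w(s)$ is nondecreasing,
\[
\int_0^1w(s)\,ds\le\eps,\qquad\text{and}\qquad w(s)\ge A^4\,\omega(A\rho s)^2/s^2.
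\]
\end{lemma}
\begin{proof}
Set
\[
w(s)=\frac\eps2+3A^4\int_0^2\min\{1,(u/s)^{3/2}\}\,\frac{\omega(A\rho u)^2}{u^3}\,du.
\]
Both monotonicity properties hold for the constant term and for the integrand. Restricting the integral to $[s,2s]$ gives the lower bound, since $\int_s^{2s}u^{-3}du=3/(8s^2)$. Finally, $\int_0^\infty\min\{1,(u/s)^{3/2}\}\,ds=3u$, so $\int_0^1w\le\eps/2+\frac92A^4\I(2A\rho)\le\eps$.
\end{proof}

For $c\in\M$ and $y\in K$, define
\begin{equation}\label{Psi}
S(\gamma):=\int_0^1\Big(\|\gamma'(s)\|^2+w(s)V(\gamma(s))\Big)ds,\qquad
\Psi_c(y):=\min_{\gamma(0)=y,\ \gamma(1)=c}S(\gamma),
\end{equation}
where $\gamma$ ranges over $H^1$ paths in $K$. The minimum is attained. Indeed, a minimizing sequence has a subsequence that converges uniformly and weakly in $H^1$, and Fatou's lemma applies because $V$ is nonnegative and lower semicontinuous.

We first show that $\Psi_c$ nearly satisfies \eqref{euc}.

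\begin{lemma}\label{lem:convex}
For $x,c\in\M$, we have $\|x-c\|^2\le\Psi_c(x)\le(1+\eps)\|x-c\|^2$. For every convex combination $y=\sum_j\lambda_jy_j$ in $K$,
\begin{equation}\label{strong}
\Psi_c(y)\le\sum_j\lambda_j\Psi_c(y_j)-(1-\eps)\sum_j\lambda_j\|y_j-y\|^2.
\end{equation}
Moreover, $S$ is convex on the set of paths ending at $c$.
\end{lemma}
\begin{proof}
The lower bound is the Cauchy--Schwarz inequality. For the upper bound, use the segment from $x$ to $c$, on which $V\le\|x-c\|^2$.

Let $\gamma_j$ be paths ending at $c$. Put $\gamma=\sum_j\lambda_j\gamma_j$ and $f_j=\gamma_j-\gamma$. By \eqref{semi},
\[
S(\gamma)\le\sum_j\lambda_jS(\gamma_j)-\sum_j\lambda_j\int_0^1\big(\|f_j'\|^2-w\|f_j\|^2\big).
\]
Since $f_j(1)=0$, we have $\sup\|f_j\|^2\le\int_0^1\|f_j'\|^2$. Each integral on the right is therefore at least $(1-\eps)\|f_j(0)\|^2$. This proves that $S$ is convex. Taking $\gamma_j$ optimal for $y_j$ gives \eqref{strong}.
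\end{proof}

\subsection{Monotonicity under projection}
The main step is to show that an optimal path from a point of $\M$ leaves it in a tangent direction. We pass from large scales to small ones by comparison with an explicit path, in the manner of excess-decay arguments in regularity theory.

\begin{lemma}\label{lem:tangent}
Let $x,c\in\M$ with $\|x-c\|\le\rho$, and let $\gamma$ be optimal for $\Psi_c(x)$. There are times $s_j\downarrow0$ such that the vectors $v_j:=(\gamma(s_j)-x)/s_j$ converge and
\begin{equation}\label{ind}
\|v_j\|\le2\rho,\qquad Q_x(\gamma(s_j))\le A^2\rho^2s_j^2.
\end{equation}
\end{lemma}
\begin{proof}
We construct $s_0=1$ and $s_{j+1}\in[s_j/4,s_j/2]$ by induction. For $j=0$, we have $\|v_0\|\le\rho$ and $Q_x(c)\le\rho^2$.

Assume \eqref{ind} for $j$. Write $s=s_j$ and $y=\gamma(s)$, and pick $p\in P_\M(y)$. Since $V(y)\le Q_x(y)$ and $\|p-y\|\le\|x-y\|$,
\begin{equation}\label{p}
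\|p-y\|\le\omega(A\rho s)\,A\rho s,\qquad Q_x(p)=\|p-x\|^2\le4\|y-x\|^2\le16\rho^2s^2.
\end{equation}
We compare $\gamma$ on $[0,s]$ with a path that heads straight for $p$ and turns to $y$ only near the end:
\[
\eta(u)=\Big(1-\frac us\Big)x+\frac us\,q(u),\qquad
q(u)=y+\min\Big\{1,\frac{A^2(s-u)}s\Big\}(p-y).
\]
This path lies in $K$ and joins $x$ to $y$. We have $q(u)=p$ outside the final interval $T=[s-s/A^2,s]$.

\emph{Kinetic term.} Write $\eta(u)=x+uv_j+\beta(u)(p-y)$, where $\beta(u)=\frac us\min\{1,A^2(s-u)/s\}$. Then $|\beta'|\le1/s$ outside $T$ and $|\beta'|\le A^2/s$ on $T$. Hence $\int_0^s\beta'^2\le2A^2/s$. By \eqref{p} and Lemma~\ref{lem:w},
\[
\int_0^s\|\eta'-v_j\|^2\le2A^4\omega(A\rho s)^2\rho^2s\le2w(s)\rho^2s^3.
\]

\emph{Penalty term.} The function $Q_x$ is convex and vanishes at $x$. Thus
\[
V(\eta(u))\le Q_x(\eta(u))\le\frac us\,Q_x(q(u))\le\frac us\big(16+A^2\mathbf 1_T(u)\big)\rho^2s^2.
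\]
By Lemma~\ref{lem:w}, $w(u)u/s\le w(s)(s/u)^{1/2}$ for $u\le s$. The right side has integral $2sw(s)$ over $[0,s]$ and is at most $2w(s)$ on $T$. Therefore
\[
\int_0^sw\,V(\eta)\le34\,w(s)\rho^2s^3.
\]

\emph{The next scale.} Both $\gamma'$ and $\eta'$ have mean $v_j$ on $[0,s]$. After subtracting $s\|v_j\|^2$ from both actions, the optimality of $\gamma$ gives
\begin{equation}\label{excess}
\int_0^s\|\gamma'-v_j\|^2+\int_0^sw\,V(\gamma)\le36\,w(s)\rho^2s^3.
\end{equation}
Since $w\ge w(s)>0$ on $[s/4,s/2]$, some $s_{j+1}$ in this interval satisfies
\[
V(\gamma(s_{j+1}))\le144\rho^2s^2\le2304\rho^2s_{j+1}^2.
\]
Next, $sw(s)\le\int_0^sw\le\eps$ and $s\le2^{-j}$. So \eqref{excess} also gives
\[
\|v_{j+1}-v_j\|^2\le\frac1{s_{j+1}}\int_0^{s_{j+1}}\|\gamma'-v_j\|^2\le144\,\eps\rho^22^{-j}.
\]
The square roots of these bounds sum to at most $41\sqrt\eps\,\rho\le\rho$. Hence $\|v_{j+1}\|\le2\rho$ and $Q_x(\gamma(s_{j+1}))\le2308\rho^2s_{j+1}^2\le A^2\rho^2s_{j+1}^2$. This closes the induction and shows that $(v_j)$ is a Cauchy sequence.
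\end{proof}

\begin{lemma}\label{lem:mono}
Let $x,c\in\M$ with $\|x-c\|\le\rho$, and let $y\in K$. Then
\[
\Psi_c(x)\le\Psi_c(y)+4\rho\|y-x\|.
\]
If $x\in P_\M(y)$, then $\Psi_c(x)\le\Psi_c(y)$.
\end{lemma}
\begin{proof}
Take $\gamma$, $s_j$, and $v_j$ from Lemma~\ref{lem:tangent}, and put $v=\lim v_j$. We claim that
\begin{equation}\label{subgrad}
\Psi_c(x)\le\Psi_c(y)+2\ip v{y-x}.
\end{equation}
Let $\eta$ be optimal for $\Psi_c(y)$. For $s=s_j$, consider the path $\tilde\gamma=(1-s^2)\gamma+s^2\eta$. It starts at $x+s^2(y-x)$, and Lemma~\ref{lem:convex} gives
\[
S(\tilde\gamma)\le(1-s^2)\Psi_c(x)+s^2\Psi_c(y).
\]
The point $z=\tilde\gamma(s)$ satisfies $z-x=sv_j+O(s^2)$. Since $Q_x$ is convex and bounded on $K$, \eqref{ind} gives $Q_x(z)=O(s^2)$.

Replace $\tilde\gamma$ on $[0,s]$ by the segment from $x$ to $z$. The penalty on this segment is at most $Q_x(z)\int_0^sw=o(s^2)$. The kinetic term increases by at most
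\[
\frac{\|z-x\|^2-\|z-x-s^2(y-x)\|^2}s\le2s^2\ip{v_j}{y-x}+O(s^3).
\]
The new path is admissible for $\Psi_c(x)$. Hence
\[
\Psi_c(x)\le(1-s^2)\Psi_c(x)+s^2\Psi_c(y)+2s^2\ip{v_j}{y-x}+o(s^2).
\]
Rearranging, dividing by $s^2$, and letting $j\to\infty$ proves \eqref{subgrad}. The first assertion follows from $\|v\|\le2\rho$.

If $x\in P_\M(y)$, then $2\ip{m-x}{y-x}\le\|m-x\|^2$ for all $m\in\M$. Averaging over an optimal representation of $\gamma(s_j)$ gives
\[
2s_j\ip{v_j}{y-x}\le Q_x(\gamma(s_j))\le A^2\rho^2s_j^2.
\]
Thus $\ip v{y-x}\le0$, and \eqref{subgrad} gives the second assertion.
\end{proof}

\subsection{Locally linear convergence}
To include retractions, we allow an error of second order in the projection. Let $y_{i,k}$ and $e_{i,k}$ be the local means and variances of $\bx_k$. For a constant $L\ge0$, consider any sequence in $\M^N$ with
\begin{equation}\label{inexact}
\dist\big(x_{i,k+1},P_\M(y_{i,k})\big)\le L\,e_{i,k}.
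\end{equation}
The case $L=0$ is \eqref{pgd} with $t=1$.

\begin{theorem}\label{thm:main}
Let $\M$ be a compact set satisfying \eqref{dini}, and let $0<\eps\le1/2000$. Choose $\delta>0$ with
\[
\I(600\delta)\le10^{-8}\eps\qquad\text{and}\qquad24L\delta\le\eps.
\]
Let $N$ be arbitrary, let $W$ satisfy Assumption~\ref{ass}, and let $\{\bx_k\}\subset\M^N$ satisfy \eqref{inexact}. If $\|\bx_0-\bar\bx_0\|_{F,\infty}\le\delta$, then
\begin{equation}\label{rate}
\|\bx_k-\bar\bx_k\|^2\le(1+\eps)\big(\sigma_2^2+4\eps(1-\sigma_2^2)\big)^k\,\|\bx_0-\bar\bx_0\|^2
\end{equation}
for all $k\ge0$. The agents converge to a common point, and $\limsup_k\|\bx_k-\bar\bx_k\|^{1/k}\le\sigma_2$.
\end{theorem}
\begin{proof}
Put $\rho=6\delta$, so that \eqref{small} holds. Let $p=\bar x_0$ and $U=\{c\in\M:\|c-p\|\le3\delta\}$. We prove by induction that
\begin{equation}\label{stay}
\Psi_p(x_{i,k})\le(1+\eps)\delta^2\qquad\text{for all }i.
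\end{equation}
For $k=0$, this follows from Lemma~\ref{lem:convex}. Assume it for $k$. Then all $x_{i,k}$ and $y_{i,k}$ lie within $1.01\delta$ of $p$, and $e_{i,k}\le(1.01\delta)^2$. Choose $z_i\in P_\M(y_{i,k})$ with $\|x_{i,k+1}-z_i\|\le Le_{i,k}\le\eps\delta$. Projection at most doubles the distance to a point of $\M$. Hence $z_i$, $x_{i,k+1}$, and $\bar x_k$ all lie in $U$, which has diameter at most $\rho$.

For any $c\in U$, both parts of Lemma~\ref{lem:mono} and then \eqref{strong} give
\begin{equation}\label{step}
\begin{aligned}
\Psi_c(x_{i,k+1})&\le\Psi_c(z_i)+4\rho Le_{i,k}\le\Psi_c(y_{i,k})+\eps e_{i,k}\\
&\le\sum_jW_{ij}\Psi_c(x_{j,k})-(1-2\eps)e_{i,k}.
\end{aligned}
\end{equation}
Taking $c=p$ proves \eqref{stay} for $k+1$. Thus \eqref{step} holds for all $k$.

Now let $H_k=\inf_{c\in U}\sum_i\Psi_c(x_{i,k})$. Since $\sd(\bx_k)\le1.01\delta$, we have $\omega(\sd(\bx_k))^2\le\I(600\delta)\le\eps$. Lemma~\ref{lem:convex}, the choice $c=\bar x_k$, and \eqref{means} yield
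\[
\|\bx_k-\bar\bx_k\|^2\le H_k\le(1+\eps)\|\bx_k-\bar\bx_k\|^2\le(1+\eps)^2\|\bx_k-\hat\bx_k\|^2.
\]
Sum \eqref{step} over $i$, apply \eqref{gap}, and take the infimum over $c$. This gives
\[
H_{k+1}\le H_k-(1-2\eps)(1-\sigma_2^2)\|\bx_k-\hat\bx_k\|^2\le\big(1-(1-4\eps)(1-\sigma_2^2)\big)H_k,
\]
which proves \eqref{rate}.

Finally, $\|x_{i,k+1}-\bar x_k\|\le2\|y_{i,k}-\bar x_k\|+\sqrt{e_{i,k}}$, so $\|\bx_{k+1}-\bx_k\|\le4\|\bx_k-\bar\bx_k\|$. The steps are summable, and $\bx_k$ converges to a consensus point. We may therefore restart the argument at a late iterate with $\eps$ as small as we wish. This gives the asymptotic rate.
\end{proof}

\begin{corollary}\label{cor:rgd}
Let $\M$ be a smooth compact submanifold with a retraction $\mathcal R$, and let $W_{ii}\ge w_0>0$ for all $i$. The conclusions of Theorem~\ref{thm:main} hold for Riemannian gradient descent with a unit step size and $t=1$,
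\[
x_{i,k+1}=\mathcal R_{x_{i,k}}\big(P_{T_{x_{i,k}}\M}(y_{i,k}-x_{i,k})\big),
\]
with a radius $\delta$ that depends only on $\M$, $\mathcal R$, $w_0$, and $\eps$.
\end{corollary}
\begin{proof}
By \cite[Lemma 3.1]{HZD}, there is a constant $M_1$ such that $\|P_\M(x+u)-\mathcal R_x(P_{T_x\M}u)\|\le M_1\|u\|^2$ for $x\in\M$ and $u\in\R^n$. Since $w_0\|y_{i,k}-x_{i,k}\|^2\le e_{i,k}$, condition \eqref{inexact} holds with $L=M_1/w_0$.
\end{proof}

\begin{remark}
The function $\Psi_c$ does not depend on the network. The proof therefore applies unchanged to time-varying doubly stochastic matrices with $\|W_k-J\|_2\le\sigma_2$. The ambient dimension does not enter any constant.
\end{remark}

\section{Sharpness of the integral condition}
In this section, $\theta$ is a modulus with $\int_0^1\theta(s)^2s^{-2}\,ds=\infty$. We use wrinkles at many scales to make a tiny annulus geodesically convex, and then trap a cycle of agents in it.

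Let $\iota:\R^2\to\R^4$ be the standard inclusion, and let $(u,\tau)$ be polar coordinates on $\R^2$. A domain $\{\psi\le0\}$ in a smooth surface has \emph{strictly convex boundary} if, along the boundary, $\grad\psi\ne0$ and $\Hess\psi$ is positive in the tangent direction.

\begin{lemma}\label{lem:neck}
For all $R>0$ and $\eps\in(0,1)$, there is a smooth immersion $F:\R^2\to\R^4$, equal to $\iota$ outside $\{R/2<u<3R/2\}$, such that
\[
\|F-\iota\|_{C^1}\le\eps,\qquad\|DF(z)-DF(z')\|\le\eps\,\theta(\|z-z'\|),
\]
and the annulus $\{R\le u\le2R\}$ has strictly convex boundary in the induced metric.
\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $\chi'(0)=-1$, and fix a mollifier. Constants in $O(\cdot)$ depend only on these and on $R$.

\emph{Choice of scales.} We use a discretization of the type introduced by Oskolkov \cite{Osk}. The ratio $\theta(h)/h$ is nonincreasing, and it tends to infinity as $h\to0$ because the integral diverges. Given $\Lambda\ge2$ and $h_0>0$, write $\theta_k=\theta(h_k)$ and $\kappa_k=\theta_k/h_k$. Let $h_{k+1}$ be the largest number for which
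\begin{equation}\label{scales}
\theta_{k+1}\le\theta_k/\Lambda\qquad\text{and}\qquad\kappa_{k+1}\ge\Lambda\kappa_k.
\end{equation}
Then $h_{k+1}\le h_k/\Lambda^2$, and one of the two inequalities is an equality. Accordingly, $\int_{h_{k+1}}^{h_k}\theta^2/s^2$ is at most $\Lambda^2\theta_{k+1}\kappa_{k+1}$ or at most $\Lambda^2\theta_k\kappa_k$. It follows that
\begin{equation}\label{diverge}
\sum_k\theta_k\kappa_k=\infty.
\end{equation}

\emph{The wrinkles.} Start with $F_0=\iota$, and suppose that $\|DF_{k-1}-D\iota\|\le1/2$ in operator norm. Mollify $F_{k-1}$ at scale $h_k$. Apply the Gram--Schmidt process to the two partial derivatives of the mollified map, followed by the last two coordinate vectors of $\R^4$. This produces orthonormal normal fields $\xi_1,\xi_2$ of the mollified map. They are fixed smooth functions of its derivative. With $B=1+\|D^2F_{k-1}\|_\infty$, we obtain for $j,l\in\{1,2\}$
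\begin{equation}\label{frame}
D^j\xi_l=O(h_k^{-j}),\qquad D^j\xi_l=O(Bh_k^{1-j}),\qquad(DF_{k-1})^\top\xi_l=O(Bh_k).
\end{equation}
Put $\nu=\lceil1/h_k\rceil$ and $\beta=b\theta_k$, where $b>0$ is chosen below. Define
\[
F_k=F_{k-1}+\frac\beta\nu\,\chi(\nu(u-R))\,\zeta,\qquad\zeta=\cos(\nu\tau)\,\xi_1+\sin(\nu\tau)\,\xi_2.
\]
If $h_0<\min\{1,R/2\}$, the first bound in \eqref{frame} gives a constant $C_0=C_0(R)\ge1$ with
\begin{equation}\label{incr}
\|D^j(F_k-F_{k-1})\|_\infty\le C_0b\,\theta_kh_k^{1-j},\qquad j=0,1,2.
\end{equation}
Take $b=\eps/(8C_0)$. Then take $h_0$ so small that also $\theta_0\le1$ and $b\kappa_0\ge1$. By \eqref{scales} and \eqref{incr}, $\|F_k-\iota\|_{C^1}\le4C_0b\le1/2$, so the construction continues. The same bounds give $B=O(b\kappa_{k-1})$. For $h=\|z-z'\|$, they also give
\[
\|DF_k(z)-DF_k(z')\|\le2C_0b\Big(\sum_{h_l\le h}\theta_l+h\sum_{h_l>h}\kappa_l\Big)\le8C_0b\,\theta(h)=\eps\,\theta(h).
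\]

\emph{Convexity of the inner circle.} For an immersion $F$ with induced metric $g$, put
\[
E=g^{uu}\partial_uF+g^{u\tau}\partial_\tau F,\qquad\Gamma=\ip{\partial_\tau^2F}E.
\]
Then $\Gamma$ is the Christoffel symbol $\Gamma^u_{\tau\tau}$, so $\Hess(R-u)[\partial_\tau,\partial_\tau]=\Gamma$. We need $\Gamma>0$ on the circle $u=R$. Initially $\Gamma_0=-R$.

On this circle, \eqref{frame} and $\|\zeta\|=1$ give
\begin{gather*}
\partial_\tau^2F_k=\partial_\tau^2F_{k-1}-\beta\nu\zeta+O(\beta B),\\
\ip\zeta{\partial_uF_k}=-\beta+O(Bh_k),\qquad\ip\zeta{\partial_\tau F_k}=O(Bh_k).
\end{gather*}
Also $\partial_\tau^2F_{k-1}=O(B)$, and $E_k-E_{k-1}=O(\beta)$ by \eqref{incr}. Hence
\[
\Gamma_k-\Gamma_{k-1}=-\beta\nu\ip\zeta{E_k}+O(\beta B)=g_k^{uu}\beta^2\nu+O(\beta B).
\]
Here $g_k^{uu}\ge4/9$, because $\|DF_k\|\le3/2$. Moreover, $\beta^2\nu\ge b^2\theta_k\kappa_k$ and $\beta B=O(b^2\theta_k\kappa_k/\Lambda)$. If $\Lambda$ is large in terms of $R$, we conclude that
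\[
\Gamma_k\ge\Gamma_{k-1}+\tfrac13b^2\theta_k\kappa_k
\]
on the whole circle. By \eqref{diverge}, $\Gamma_k>0$ there for some finite $k$, and we take $F=F_k$. Near $u=2R$ the map is still $\iota$, so that boundary circle is strictly convex too.
\end{proof}

Let $W_N$ be the mixing matrix of the $N$-cycle with diagonal entries $1/2$ and edge weights $1/4$. It is symmetric, positive semidefinite, and satisfies Assumption~\ref{ass}.

\begin{lemma}\label{lem:trap}
Suppose that $\M$ is a smooth surface near a compact annulus $\A\subset\M$ with strictly convex boundary. Fix $t\ge1$. For all large $N$, there is a nonempty open subset of $\M^N$, contained in $\A^N$, from which every sequence \eqref{pgd} with $W=W_N$ satisfies $\inf_k\|\bx_k-\bar\bx_k\|>0$.
\end{lemma}
\begin{proof}
Write $\A=\{\psi\le0\}$ in a neighborhood of $\A$ in $\M$. After replacing $\psi$ by $e^{\lambda\psi}-1$ with $\lambda$ large, $\Hess\psi$ is positive definite near $\partial\A$. The tangential part of $m-x$ equals $\exp_x^{-1}(m)+O(\|m-x\|^3)$. Taylor's formula therefore gives
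\begin{equation}\label{psi}
\psi(m)\ge\psi(x)+\ip{\grad\psi(x)}{m-x}
\end{equation}
whenever $x,m\in\M$ are close enough to each other and to $\partial\A$.

Let $y=\sum_j\lambda_jm_j$ be a convex combination of a subset of $\A$ with sufficiently small diameter. We claim that $P_\M(y)\subset\A$. A point $x\in P_\M(y)\setminus\A$ would be close to the $m_j$, and hence to $\partial\A$. Since $y-x$ is normal at $x$, averaging \eqref{psi} would give $\psi(x)\le\sum_j\lambda_j\psi(m_j)\le0$. This contradiction proves the claim.

Place the agents at equal spacing along a smooth loop that winds once around the interior of $\A$. Then $\varphi^1(\bx_0)<C/N$, with $C$ independent of $N$, and this persists under small perturbations. Since $0\preceq W_N\preceq I$, we have $\varphi^1\le\varphi^t\le t\varphi^1$, and $\nabla\varphi^t$ is $1$-Lipschitz. With $\by_k=\bx_k-\nabla\varphi^t(\bx_k)$, it follows that
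\[
\varphi^t(\bx_{k+1})\le\varphi^t(\bx_k)+\tfrac12\|\bx_{k+1}-\by_k\|^2-\tfrac12\|\bx_k-\by_k\|^2\le\varphi^t(\bx_k).
\]
Thus, uniformly in $k$, consecutive agents stay within $O(N^{-1/2})$ of each other, and each agent moves by $O(N^{-1/2})$ per iteration. For large $N$, the claim keeps all agents in $\A$.

For large $N$, the angular coordinate on $\A$ also changes by less than $\pi/4$ between consecutive agents and between consecutive iterates. The winding number of the cycle therefore remains one. At every time, some two agents then differ in angle by at least $\pi/2$, and their distance is bounded below.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\theta$ be a modulus with $\int_0^1\theta(s)^2s^{-2}\,ds=\infty$. There is a $C^{1,\theta}$ embedded two-sphere $\M\subset\R^4$ with the following property. For every $\delta>0$, every $t\ge1$, and all large $N$, there is a nonempty open set of $\bx_0\in\M^N$ with $\|\bx_0-\bar\bx_0\|_{F,\infty}\le\delta$ from which every sequence \eqref{pgd} with $W=W_N$ stays bounded away from consensus.
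\end{theorem}
\begin{proof}
Take a smooth embedded sphere that contains the flat unit disc of $\iota(\R^2)$. Inside the disc of radius $1/2$, choose disjoint closed discs with radii $3R_j\to0$. On the $j$th disc, replace the inclusion by a translate of the map in Lemma~\ref{lem:neck}, with $R=R_j$ and $\eps=2^{-j}\eps_0$. The perturbations are summable in $C^{1,\theta}$. For small $\eps_0$ the result is an embedding, because embeddings are open in the $C^1$ topology.

The image contains annuli $\A_j$ that satisfy the hypotheses of Lemma~\ref{lem:trap} and whose diameters tend to zero. Every $\bx_0\in\A_j^N$ has $\|\bx_0-\bar\bx_0\|_{F,\infty}\le2\operatorname{diam}\A_j$. It remains to apply Lemma~\ref{lem:trap} with $j$ large.
\end{proof}

We say that $\M$ has a \emph{uniform basin} if there is $\delta>0$ such that \eqref{pgd} with $t=1$ reaches consensus whenever $\|\bx_0-\bar\bx_0\|_{F,\infty}\le\delta$, for all $N$ and all $W$ satisfying Assumption~\ref{ass}.

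\begin{corollary}\label{cor:iff}
For any modulus $\theta$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\int_0^1\theta(s)^2s^{-2}\,ds<\infty$.
\item[(ii)] Every compact set with $\omega=O(\theta)$ has a uniform basin.
\item[(iii)] Every compact $C^{1,\theta}$ submanifold has a uniform basin.
\end{enumerate}
In particular, all compact $C^{1,\alpha}$ submanifolds have a uniform basin if and only if $\alpha>1/2$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii). Lemma~\ref{lem:normal} shows that (ii) implies (iii). Theorem~\ref{thm:sharp} shows that (iii) implies (i).
\end{proof}

\section{Connection between multi-step consensus and the $\mu$-reach}
We now turn to the regime of \cite{CGHS,DH,HZD}, where $t$ is chosen to make $\sigma_2^t$ small. Here the radius of convergence can be found for each individual set. Define
\[
R_*:=\sup\{R>0:\omega(R)<1\},
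\]
with $R_*=0$ if there is no such $R$. We first give this number a geometric meaning. For $z\notin\M$, let $g(z)=\dist(z,\conv P_\M(z))/d(z)$. The \emph{$\mu$-reach} \cite{CCL} is $r_\mu=\inf\{d(z):z\notin\M,\ g(z)<\mu\}$, for $\mu\in(0,1]$. Proximal smoothness is the condition $r_1>0$. The next lemma parallels the comparison in \cite{ALS}.

\begin{lemma}\label{lem:mu}
$R_*=\sup_{\mu>0}r_\mu$.
\end{lemma}
\begin{proof}
Let $\omega(R)<1$ and $0<d(z)\le R$. Let $y$ be the point of $\conv P_\M(z)$ nearest to $z$. Then $V(y)\le d(z)^2$, so
\[
(1-g(z))\,d(z)\le d(y)\le\omega(R)\,d(z).
\]
Hence $r_\mu\ge R$ for $\mu=1-\omega(R)$.

Conversely, let $R<r_\mu$, and choose $\lambda>1$ with $R^2\lambda/(\lambda-1)<r_\mu^2$. Given $y$ with $0<V(y)\le R^2$, let $z$ maximize $d(z)^2-\lambda\|z-y\|^2$ over $\R^n$, and put $s=\|z-y\|$. Since $d(z)^2\le V(y)+s^2$,
\[
d(y)^2\le d(z)^2-\lambda s^2\le V(y)-(\lambda-1)s^2.
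\]
This gives $s^2\le R^2/(\lambda-1)$ and $0<d(y)\le d(z)<r_\mu$. Thus $g(z)\ge\mu$. The derivative of $d^2$ at $z$ in a unit direction $v$ is $2\min_{m\in P_\M(z)}\ip{z-m}v$, and its maximum over $v$ is $2g(z)d(z)$. Maximality of $z$ forces $\lambda s\ge\mu d(z)\ge\mu d(y)$. Therefore $d(y)^2(1+\mu^2(\lambda-1)/\lambda^2)\le V(y)$, and $\omega(R)<1$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $\M$ be any compact set.
\begin{enumerate}
\item[(i)] Let $0<R<R_*$ and $\sigma:=\sigma_2^t<(1-\omega(R)^2)/2$. If $\bx_0\in\M^N$ and $\sd(\bx_0)\le R$, then \eqref{pgd} satisfies
\[
\sd(\bx_{k+1})\le q\,\sd(\bx_k),\qquad q=\sigma+\sqrt{\sigma^2+\omega(R)^2}<1.
\]
\item[(ii)] Let $R>R_*$, let $\sigma,\eps\in(0,1)$, and let $k_0\ge1$. There are $N$ and $\bx_0\in\M^N$ with $0<\sd(\bx_0)<R$ such that, for $W^t=\sigma I+(1-\sigma)J$, every sequence \eqref{pgd} has $\sd(\bx_k)\ge(1-\eps)\sd(\bx_0)$ for all $k\le k_0$.
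\end{enumerate}
\end{theorem}
\begin{proof}
Write $y_i=\sum_jW^t_{ij}x_{j,k}$.

(i) Suppose that $\sd(\bx_k)\le R$. We have $\|\by-\hat\bx_k\|\le\sigma\|\bx_k-\hat\bx_k\|$. Since $\bar\bx_k$ is feasible, \eqref{means} gives
\[
\|\bx_{k+1}-\by\|^2\le\|\bar\bx_k-\by\|^2=\|\by-\hat\bx_k\|^2+Nd(\hat x_k)^2\le(\sigma^2+\omega(R)^2)\|\bx_k-\hat\bx_k\|^2.
\]
Hence $\|\bx_{k+1}-\hat\bx_{k+1}\|\le\|\bx_{k+1}-\hat\bx_k\|\le q\|\bx_k-\hat\bx_k\|$. The assertion follows by induction.

(ii) Now $y_i=\sigma x_{i,k}+(1-\sigma)\hat x_k$. Thus $x_{i,k+1}$ minimizes $\sigma\|m-x_{i,k}\|^2+(1-\sigma)\|m-\hat x_k\|^2$ over $m\in\M$. Comparing with $m=x_{i,k}$ and averaging over $i$, we obtain
\begin{equation}\label{stall}
\frac1N\|\bx_{k+1}-\bx_k\|^2\le\frac{1-\sigma}\sigma\big(\sd(\bx_k)^2-d(\hat x_k)^2\big).
\end{equation}
We have $\omega(R')=1$ for $R'\in(R_*,R)$. Approximating the weights in \eqref{V} by rationals gives configurations with $0<\sd(\bx_0)<R$ and $d(\hat x_0)/\sd(\bx_0)$ arbitrarily close to $1$. Both $\sd(\bx)$ and $d(\hat x)$ are $1$-Lipschitz for the norm $\|\cdot\|/\sqrt N$. By \eqref{stall} and induction on $k$, the ratio $\|\bx_k-\bx_0\|/(\sqrt N\sd(\bx_0))$ tends to zero along these configurations for each fixed $k$. This proves (ii).
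\end{proof}

\begin{remark}
By (ii), no bound $\sd(\bx_k)\le Cq^k\sd(\bx_0)$, with $C$ and $q<1$ independent of $N$ and $\bx_0$, holds beyond the radius $R_*$, however small $\sigma>0$ is. Positive $\mu$-reach is therefore necessary and sufficient for uniform linear convergence on well-connected networks. Every compact $C^1$ submanifold has $\omega(0+)=0$, so part (i) applies to the surface of Theorem~\ref{thm:sharp}. On that surface, $t=O(1/(1-\sigma_2))$ suffices for all networks, while no fixed $t$ does.
\end{remark}

\section{Conclusion}
Consensus does not need a Lipschitz projection, or even a single-valued one. One communication round and a network-independent neighborhood suffice whenever $\omega(s)/s$ is square integrable at zero, and no weaker modulus of regularity guarantees this. With extra communication, the exact requirement is positive $\mu$-reach. The first threshold is sharp for regularity classes, and we do not claim that each individual set violating \eqref{dini} lacks a uniform basin. We have also not optimized the numerical constants in Theorem~\ref{thm:main}. Since the penalized action is independent of the network, it may also be useful for decentralized optimization over such sets.

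\end{document}
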